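# Ground states and the glass transition of next nearest neighbour Ising models on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the next nearest neighbour Ising antiferromagnet on a random $d$-regular graph is unfrustrated. Among all $d\ge3$ and all real coupling ratios $\lambda\ge0$ this happens in eight cases, and in each we find the number of ground states up to a bounded random factor. This proves a prediction of Raymond and Wong. The alternation with the parity of $d$ is the first member of an infinite family. For almost all large $d$ we determine the exact discrepancy of the neighbourhoods of the graph, and deduce that one fixed local constraint can alternate between satisfiable and unsatisfiable arbitrarily many times as $d$ grows. For the frustrated cases in a range containing all $\lambda\le2$, we prove that there is a glass transition with no latent heat and a gap in the overlap. The main tool reduces the second moment to a one-parameter inequality for a matching problem.

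## 1. Introduction

Competition between first and second neighbours is a standard source of frustration in lattice models [2]. On a regular graph with adjacency matrix $A$, the antiferromagnetic model has energy $\frac12\|(A+\lambda)S\|^2$ up to a constant. Every neighbourhood therefore asks to be as balanced as parity permits. For $\lambda=0$ and $\lambda=1$ these are the open and closed neighbourhood balancing problems of graph theory [3, 4]. The second is also the two-colour case of the colour diversity problem [5].

Raymond and Wong [1] studied the model on random graphs by the cavity method. They found that its paramagnetic solution coincides with that of a simpler two-state model on the edges, although the two models differ by one parity constraint per independent cycle. They listed eight regular ensembles in which this solution has positive entropy at zero temperature. Elsewhere they found spin glass solutions, often appearing discontinuously while the paramagnet is still locally stable. These conclusions were not rigorous.

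The closest rigorous results concern constraints that are wired independently of the variables. They include regular exact cover and occupation problems [6, 7], the $O(\sqrt d)$ discrepancy bound for random regular hypergraphs [8], and the dense symmetric perceptron [9, 10, 11], from which the constant $0.6745$ below is familiar. Here each vertex is both a variable and a constraint, and this changes the answer. Nine independent signs sum to $\pm1$ with probability $252/512<1/2$, so $N$ independently wired constraints of this kind on $N$ spins are unsatisfiable. Yet we prove that all closed neighbourhoods of a random $8$-regular graph can be balanced.

With nearest neighbour couplings alone, the transition occurs at the threshold of local stability [12]. General nearest neighbour systems in the non-reconstruction regime are treated in [13]. Our arguments do not require non-reconstruction, and the transition we find occurs while the paramagnet is locally stable.

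The purpose of this paper is to turn the equivalence observed in [1] into a method of proof. In section 2 we define the model and state the results. In section 3 we develop the two-state free energy, and in section 4 we find the sign of its ground state entropy. Section 5 contains the reduction from spins to edges. In section 6 we prove the three theorems, and we conclude with a discussion in section 7. The appendices treat short cycles and five low degree ensembles. The latter use a finite list of explicit numerical inequalities, given in full.

## 2. The Model

Let $G$ be a uniformly random simple $d$-regular graph on $N$ vertices, with $d\ge3$ fixed and $dN$ even. "With high probability" (whp) refers to $N\to\infty$. For $\lambda\ge0$ and $S\in\{\pm1\}^N$ put
$$\mathcal H(S)=\sum_i\Big[\tfrac12\Big(\lambda S_i+\sum_{j\sim i}S_j\Big)^2-h_0\Big],\qquad h_0=\min_{0\le X\le d}\tfrac12(\lambda+2X-d)^2,$$
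the minimum being over integers. The model is *unfrustrated* if $\min\mathcal H=0$.

As in [1], an edge is a *dimer* if its two spins agree. Let $X_i$ be the number of dimers at $i$. For a weight $\psi$ on $\{0,\dots,d\}$ define
$$Z=\sum_S\prod_i\psi(X_i).$$
Call $\psi$ *admissible* if it is log-concave, its support is an interval with at least two points, and $\psi(j)\ge\psi(d-j)$ for $j\le d/2$. The partition function $Z_\beta=\sum_Se^{-\beta\mathcal H(S)}$ has an admissible weight for every finite $\beta\ge0$.

We write $H$ for entropy and $D$ for relative entropy, and identify a number $p\in[0,1]$ with the law on $\{\pm1\}$ giving mass $p$ to $+1$. We also put
$$I(z)=\log2-H\big(\tfrac{1-z}2\big),\qquad \kappa=\tfrac d2-1 .$$

### 2.1 Statement of results

**Theorem 1.** *Let*
$$\mathcal S=\{(0,3),(0,5),(0,7),(1,4),(1,6),(1,8),(2,3),(2,5)\}.$$
*If $(\lambda,d)\in\mathcal S$, the model is unfrustrated whp. Moreover, the number of ground states divided by $e^{Ns}$ converges in law to a strictly positive random variable, where $s$ is given in table 1. For every other $\lambda\ge0$ and $d\ge3$ there is $c>0$ such that $\min\mathcal H\ge cN$ whp.*

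For the second result, let $\operatorname{disc}(G)=\min_S\|AS\|_\infty$. Let $P(d,K)$ be the probability that $d$ independent uniform signs have sum in $[-K,K]$. Let $K_d$ be the least $K\equiv d\pmod 2$ with $P(d,K)\ge\frac12$. Then $K_d=k_*\sqrt d+O(1)$, where $k_*=0.67449\ldots$ is the upper quartile of the normal law.

**Theorem 2.** *There are $c,C>0$ such that the following hold.*

*(i) For all large $d$, whp $\operatorname{disc}(G)\in\{K_d,K_d+2\}$. It equals $K_d$ whp if $\log(2P(d,K_d))>e^{-c\sqrt d}$. This condition fails for only $O(\sqrt n)$ degrees $d\le n$.*

*(ii) Let $K$ be a large integer and $(K/k_*)^2+C\le d\le((K+1)/k_*)^2-C$. Then the constraint $\|AS\|_\infty\le K$ is whp satisfiable when $d\equiv K\pmod 2$, and whp unsatisfiable otherwise.*

Thus a single constraint changes its status about $4.4K$ times in succession.

For the third result, put $F_N(\beta)=N^{-1}\mathbb E\log Z_\beta$, and let $f(\beta)$ be the analytic paramagnetic value defined in section 3. Let $q=N^{-1}\sum_iS^1_iS^2_i$ be the overlap of two independent Gibbs samples, whose average is denoted $\langle\cdot\rangle_\beta$.

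**Theorem 3.** *Suppose $(\lambda,d)\notin\mathcal S$ and $\lceil\lambda\rceil<d/\sqrt{d-1}$. The second condition holds for all $d\ge3$ when $\lambda\le2$. Then there are $\beta_c\in(0,\infty)$ and $q_0\in(0,1)$ with the following properties.*

*(i) $F_N\to f$ on $[0,\beta_c]$, and on no larger interval $[0,\beta]$. Every subsequential limit of $F_N$ is differentiable at $\beta_c$.*

*(ii) For each $\varepsilon>0$ there is $c>0$ such that, for every $\beta\le\beta_c+c$, whp $\langle\mathbf 1\{\varepsilon\le|q|\le q_0\}\rangle_\beta\le e^{-cN}$.*

*(iii) The rate $\limsup_NN^{-1}\mathbb E\log\langle\mathbf 1\{|q|>q_0\}\rangle_\beta$ is negative for small $\beta$ and zero at $\beta_c$.*

At the transition a large overlap therefore costs no free energy, while a barrier still separates it from zero overlap. This is the signature of a random first order transition [14, 15].

## 3. Free energy on a tree

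In the two-state model a vertex sees a vector $x\in\{\pm1\}^d$, where $x_j=+1$ denotes a dimer. Write $X$ for its number of dimers. For admissible $\psi$ define
$$e^{f_2}=\max_{0\le p\le1}\sum_j\binom dj\psi(j)\,p^{j/2}(1-p)^{(d-j)/2},\qquad f=f_2-\kappa\log2. \tag{1}$$
The maximum is interior, because the support of $\psi$ contains two consecutive points. At a maximiser define the law
$$\mu(x)=e^{-f_2}\psi(X)\,p^{X/2}(1-p)^{(d-X)/2}.$$
Stationarity says that $\mathbb E_\mu X=dp$.

For a law $\nu$ on $d$ coordinates, let $\nu_j$ be its marginals and $\bar\nu$ their average. Part (b) below is an instance of entropic independence [16].

**Lemma 4.** *Let $\mu(x)$ be any law that is a log-concave function of $X$, with mean $\mathbb EX=dp$ and $0<p<1$. Then $\operatorname{Var}X\le dp(1-p)$, and for every law $\nu$:*

*(a) $D(\nu\|\mu)\ge d\,D(\bar\nu\|p)$;*

*(b) $2D(\nu\|\mu)\ge\sum_jD(\nu_j\|p)$. If $\mu$ has full support, equality forces $\nu=\mu$.*

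*Proof.* The density of $X$ with respect to $\mathrm{Bin}(d,p)$ is log-concave, so the set on which it exceeds $1$ is an interval. The two laws have the same mean. Hence $X$ is smaller than the binomial in the convex order. This gives the variance bound and
$$\mathbb E_\mu u^X\le(1-p+pu)^d\qquad(u\ge0).$$
Use the variational inequality $D(\nu\|\mu)\ge\mathbb E_\nu\log g-\log\mathbb E_\mu g$. The choice $g=\prod_j\bar\nu(x_j)/p(x_j)$ has $\mathbb E_\mu g\le1$ and gives (a).

For (b), put $p_j=\nu_j(+1)$, $u_j=p_j/p$ and $g=\prod_{j:x_j=1}u_j$. With $\bar u$ the mean of the $u_j$, Maclaurin's inequality gives $\mathbb E_\mu g\le\mathbb E_\mu\bar u^X\le e^{dp(\bar u-1)}$. Thus
$$D(\nu\|\mu)\ge\sum_j\big[p_j\log(p_j/p)-p_j+p\big].$$
Add the same inequality for non-dimers. With full support, equality requires $\bar u=1$ and all $u_j$ equal. Then $D(\nu\|\mu)=0$. ∎

For a law $\nu$ of $r$ vectors in the support of $\mu$, define
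$$\varphi(\nu)=D(\nu\|\mu^{\otimes r})-\tfrac d2D(\bar\nu\|p^{\otimes r}).$$
By the definition of $\mu$,
$$H(\nu)+\mathbb E_\nu\log\psi^{\otimes r}-\tfrac d2H(\bar\nu)=rf_2-\varphi(\nu). \tag{2}$$
This identity holds at any stationary point of (1), with $f_2$ replaced by the value there. Applying it with Lemma 4(a) to two stationary points shows that they coincide. The reflection condition on $\psi$ then gives $p\le\frac12$.

The maximum is non-degenerate. Indeed, in the variable $\frac12\log\frac p{1-p}$ the logarithm of the sum in (1) has second derivative $\operatorname{Var}X-2dp(1-p)<0$ there. Hence $f(\beta)$ is analytic.

## 4. Special Ratios

As $\beta\to\infty$, the weight tends to the indicator of the minimisers of $|\lambda+2X-d|$. Thus $f(\beta)$ tends to the corresponding value of (1), which we call $s$. There are two minimisers $X_0,X_0+1$ when $\lambda=d-2X_0-1$ for an integer $X_0\ge0$. These are the special ratios of [1]. Otherwise there is one minimiser $X_0\le d/2$, and the interaction is locked.

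**Proposition 5.** *We have $s>0$ on $\mathcal S$, and $s<0$ for all other $\lambda\ge0$, $d\ge3$.*

*Proof.* Let $J$ be the set of minimisers and $B_p$ the law $\mathrm{Bin}(d,p)$. By Cauchy–Schwarz,
$$e^{2s}\le4B_{1/2}(J)\max_pB_p(J). \tag{3}$$
If $J=\{0\}$, this is at most $\frac12$. If $J=\{X_0\}$ with $X_0>0$, the maximum is at $p=X_0/d$. There each adjacent atom has at least half the mass of $X_0$. So (3) is at most $4\cdot\frac38\cdot\frac12<1$.

Next let $J=\{X_0,X_0+1\}$ with $X_0\ge4$, so that $d-X_0\ge5$. Put $u=B_p(X_0+1)/B_p(X_0)$ and $r_j=\prod_{i=1}^j\frac{5-i}{5+i}$. Comparing successive ratios of binomial probabilities gives, for $1\le j\le4$,
$$B_p(X_0+1+j)+B_p(X_0-j)\ge r_j\big[u^jB_p(X_0+1)+u^{-j}B_p(X_0)\big]\ge r_jB_p(J).$$
Since $\frac23+\frac27+\frac1{14}+\frac1{126}>1$, we have $B_p(J)<\frac12$ for every $p$. Hence $s<0$.

For $X_0\le3$ and $d\ge2X_0+5$ we have $B_{1/2}(J)=2^{-d}\binom{d+1}{X_0+1}<\frac14$. The fourteen remaining pairs are evaluated from (1) in table 1. ∎

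**Table 1.** The remaining ensembles.

| $(\lambda,d)$ | $p$ | $s$ | $(\lambda,d)$ | $s$ |
|---|---|---|---|---|
| (0,3) | 1/2 | $\log(3/2)$ | (2,7) | −0.015 |
| (0,5) | 1/2 | $\log(5/4)$ | (2,9) | −0.10 |
| (0,7) | 1/2 | $\log(35/32)$ | (3,4) | −0.03 |
| (1,4) | 0.385781 | 0.26914 | (3,6) | −0.11 |
| (1,6) | 0.422101 | 0.12311 | (3,8) | −0.18 |
| (1,8) | 0.440750 | 0.010640 | (3,10) | −0.24 |
| (2,3) | 1/5 | $\frac12\log(8/5)$ | | |
| (2,5) | 0.315135 | 0.092525 | | |

## 5. Moment method

We work in the pairing model, which is simple with probability bounded away from zero. Throughout, $\psi$ is admissible.

### 5.1 Stars and their types

For $r$ configurations, the *star* at a vertex records its spins $\sigma\in\{\pm1\}^r$ and its $r$ dimer vectors. Each half-edge receives a *label*, consisting of $\sigma$ and the dimer variables of that edge. Paired half-edges must have labels related by the involution $\iota(\sigma,x)=(\sigma x,x)$.

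Let $M$ be the product of a uniform spin with $\mu$. Let $\pi$ be the product of a uniform spin with $p$. The *type* $\nu$ is the empirical law of the stars. It has a centre marginal $\nu_0$, conditional laws $\nu_\sigma$ of the dimer vectors, and a label law $\nu_e$. We consider only types for which $\nu_e$ is $\iota$-invariant, since no others occur.

Let $\mathbf n=dN\nu_e$ be the vector of label counts. We compare three experiments:

- $P_M$ draws $N$ independent stars from $M^{\otimes r}$;
- $P_0$ draws $dN$ independent labels from $\pi^{\otimes r}$;
- $Q$ draws $dN/2$ such labels and adds their images under $\iota$.

A random pairing respects given labels with probability $\frac{Q(\mathbf n)}{P_0(\mathbf n)}\prod_\ell\pi^{\otimes r}(\ell)^{n_\ell/2}$. Also $M=e^{-f}\psi\prod_j\pi(\ell_j)^{1/2}$. The contribution of $\nu$ to $\mathbb EZ^r$ is therefore exactly
$$e^{rNf}P_M(\nu)\frac{Q(\mathbf n)}{P_0(\mathbf n)}=N^{O(1)}e^{N(rf-\Psi_r(\nu))}, \tag{4}$$
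where, by the chain rule,
$$\Psi_r(\nu)=D(\nu\|M^{\otimes r})-\tfrac d2D(\nu_e\|\pi^{\otimes r})=\mathbb E_{\nu_0}\varphi(\nu_\sigma)-\kappa D(\nu_0\|\mathrm{unif}). \tag{5}$$

### 5.2 The first moment

**Lemma 6.** *A type with magnetisation $m$ has $\Psi_1\ge I(m)$, and $\Psi_1$ vanishes only at $M$. In particular $\mathbb EZ=N^{O(1)}e^{Nf}$.*

*Proof.* Under $\nu_e$ both endpoint spins $\sigma,\sigma'$ have mean $m$. Under $\pi$ they have mean zero and correlation $2p-1\le0$. The test function $(1+m\sigma)(1+m\sigma')$ thus gives $D(\nu_e\|\pi)\ge2I(m)$. Equivalently, $\mathbb ED(\bar\nu_\sigma\|p)\ge I(m)$. By Lemma 4(a),
$$\mathbb E\varphi(\nu_\sigma)\ge\tfrac12\mathbb ED(\nu_\sigma\|\mu)\ge\tfrac d2I(m).$$
Hence $\Psi_1\ge\frac2d\mathbb E\varphi(\nu_\sigma)\ge I(m)$. If $\Psi_1=0$, then $m=0$ and each $\nu_\sigma=\mu$. ∎

### 5.3 Reduction to the two-state model

For a law $\nu$ of two dimer vectors $(x,y)$, put
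$$t(\nu)=\bar\nu(x\ne y),\qquad t_0=2p(1-p),\qquad z(\nu)=1-t(\nu)/t_0 .$$

**Proposition 7.** *Let $\chi:\mathbb R\to[0,\infty]$ be even and convex, with $\chi(0)=0$ and $\chi\ge I$ on $[-1,1]$. Suppose that*
$$(d-1)(1-2p)^2<1 \tag{6}$$
*and that*
$$\varphi(\nu)>\kappa\chi(z(\nu))\quad\text{for all }\nu\ne\mu^{\otimes2}. \tag{7}$$
*Then $e^{-Nf}Z$ converges in law, on $G$, to a strictly positive random variable.*

The graph has about $\kappa N$ independent cycles. Condition (7) asks that the distance between two samples of the two-state model be more concentrated than an average of that many independent signs.

*Proof.* Take a type of two configurations with zero magnetisations and overlap $q$. Then $D(\nu_0\|\mathrm{unif})=I(q)$. Put $u=\sigma^1\sigma^2$.

The two dimer variables on an edge differ exactly when $u$ changes sign along it. Such edges can be counted from either end, so $\mathbb E_{\nu_0}[u\,t(\nu_\sigma)]=0$. Consequently
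$$q=\mathbb E_{\nu_0}[u\,z(\nu_\sigma)].$$
By (7), evenness and Jensen's inequality,
$$\mathbb E\varphi(\nu_\sigma)\ge\kappa\,\mathbb E\chi\big(u\,z(\nu_\sigma)\big)\ge\kappa I(q).$$
Thus $\Psi_2\ge0$. Equality forces every $\nu_\sigma=\mu^{\otimes2}$, hence $q=0$, hence $\nu=M^{\otimes2}$.

Appendix A shows that (6) makes this minimum non-degenerate, and that short cycles account for all of the remaining variance. This gives the stated limit. ∎

## 6. Results of the moment method

### 6.1 Ground states

We prove Theorem 1. If $(\lambda,d)\notin\mathcal S$, Proposition 5 gives a finite $\beta$ with $f(\beta)<0$. Since $e^{-\beta\min\mathcal H}\le Z_\beta$, Lemma 6 and Markov's inequality give $\min\mathcal H\ge N|f(\beta)|/(2\beta)$ whp.

On $\mathcal S$, take $\psi$ to be the indicator of $\{X_0,X_0+1\}$. Table 1 gives (6), so it remains to prove (7). For $\lambda=1,2$ this is done in Appendix B.

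For $\lambda=0$ we treat any window $|\sum_jx_j|\le K$ with at least two levels. Here $p=\frac12$ and $f=\log2P$, where $P=P(d,K)$. Let $(x_j,y_j)$ be independent pairs of uniform signs with correlation $z$, and define
$$W(z)=P^{-2}\Pr(x\text{ and }y\text{ both lie in the window}).$$
By Fourier expansion, $W$ is an even polynomial with non-negative coefficients, with $W(0)=1$ and $W(1)=1/P$.

**Lemma 8.** *If $W(z)<e^{I(z)}$ for $0<z\le1$, then (7) holds with $\chi=I$, extended by $+\infty$.*

*Proof.* The test function $\prod_j4\bar\nu(x_j,y_j)$ gives
$$\varphi(\nu)\ge\tfrac d2D(\bar\nu\|\mathrm{unif})-\log\big[P^{-2}\bar\nu^{\otimes d}(\text{both lie in the window})\big].$$
Condition on the set where $x$ and $y$ differ. Let $V$ be the sum of $x$ over this set and $U$ the sum over its complement. These sums are independent, and the event is $|U|+|V|\le K$.

A sum of identically distributed independent signs is most likely to lie in a symmetric interval when the signs are unbiased. So the bracket is at most $W(z)$. Since $D(\bar\nu\|\mathrm{unif})\ge I(z)$, we obtain (7) for $z\ne0$. For $z=0$ we obtain $\varphi\ge0$. Equality then forces $\bar\nu$ to be uniform, and so $\nu=\mu^{\otimes2}$. ∎

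Put $y=z^2$. The power series of $e^I$ has non-negative coefficients, and
$$e^{I(z)}\ge1+\tfrac12y+\tfrac5{24}y^2+\tfrac{23}{240}y^3+\tfrac1{20}y^4. \tag{8}$$
For $K=1$ and $d=3,5,7$, the polynomial $W$ is respectively
$$1+\tfrac13y,\qquad1+\tfrac25y+\tfrac15y^2,\qquad1+\tfrac37y+\tfrac9{35}y^2+\tfrac17y^3.$$
The first two are below (8) term by term. For the third, the difference is at least $y[0.071-0.049y-0.048y^2(1-y)]>0$. This proves Theorem 1. ∎

### 6.2 Wider windows and repeated transitions

We first verify the hypothesis of Lemma 8 for large $d$, assuming $K=k_*\sqrt d+O(1)$ and $\log2P>e^{-c\sqrt d}$ for a suitable $c>0$.

By the central limit theorem, $W$ converges pointwise on $[0,1]$ to its Gaussian analogue $W_\infty$. The convergence is uniform by monotonicity. Each coefficient also converges, since the coefficients are non-negative with bounded sum. Differentiating the bivariate normal probability gives
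$$W_\infty'(z)=\frac4{\pi\sqrt{1-z^2}}\Big(e^{-k_*^2/(1+z)}-e^{-k_*^2/(1-z)}\Big),\qquad W_\infty(1)=2. \tag{9}$$
Put $t=(1-z)/2$, and let $t_1$ be a small constant fixed in the third case below.

*Case $0<z\le0.87$.* The coefficients of $y,y^2,y^3$ in $W_\infty$ are $0.3675$, $0.1984$ and $0.1160$ to four places. Since $W(1)\le2$, for large $d$ we have
$$W\le1+0.368y+0.199y^2+0.117y^3+0.316y^4.$$
By (8), $e^I-W\ge y(0.132+0.009y-0.022y^2-0.266y^3)>0$.

*Case $t_1\le t\le0.065$.* The bracket in (9) increases with $z$ and exceeds $0.753$ at $z=0.87$. As $\arccos z\ge2\sqrt t$, we get $2-W_\infty\ge1.91\sqrt t$. The ratio $H(t)/\sqrt t$ increases on $(0,0.065]$, so $2-e^I\le2H(t)\le1.89\sqrt t$. Uniform convergence gives the claim.

*Case $t\le t_1$.* We bound from below the probability $\delta$ that $x$ is in the window and $y$ is not. Suppose that $k\in[1,d/2]$ coordinates are flipped, and that $V=-b$ with $0<b\le K$. The event occurs whenever $K-b<U\le K+b$. This range contains $b$ possible values of $U$, each with probability of order $d^{-1/2}$.

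Averaging over $V$ gives a lower bound of order $\sqrt{k/d}$. Averaging over $k\sim\mathrm{Bin}(d,t)$ gives $\delta\ge c\min(\sqrt t,t\sqrt d)$ for $t\le\frac14$, with $c$ an absolute constant. Since $W=(P-\delta)/P^2$,
$$I(z)-\log W(z)\ge\log2P+c\min(\sqrt t,t\sqrt d)-H(t).$$
Choose $t_1$ so that $H(t)\le c\sqrt t$ on $[0,t_1]$. We also have $H(t)-ct\sqrt d\le e^{-c\sqrt d}$ for all $t$. The right side is therefore positive.

*Proof of Theorem 2.* Such windows are satisfiable whp by Proposition 7. Windows with $P<\frac12$ are unsatisfiable whp by Lemma 6. Increasing $K$ by $2$ raises $P$ by order $d^{-1/2}$, which gives the first two claims in (i).

For $K\equiv d\pmod2$ with $K$ of order $\sqrt d$, we have
$$P(d,K)-P(d+2,K)=\tfrac12\Big[\Pr\Big(\sum_jx_j=K\Big)-\Pr\Big(\sum_jx_j=K+2\Big)\Big]\asymp\frac1d.$$
So each large $K$ accounts for at most one exceptional degree, which completes (i).

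For the same $K$, the local limit theorem gives $P(d,K)=2\Phi((K+1)/\sqrt d)-1+O(1/d)$, where $\Phi$ is the normal distribution function. When $K\not\equiv d$, the constraint is that of $K-1$. Part (ii) follows for large enough $C$. ∎

### 6.3 The glass transition

We prove Theorem 3 in four steps.

*Step 1: condition (6) holds at every temperature.* Put $L=\lceil\lambda\rceil\le d-1$ and $\eta=\sqrt{(d-L)/(d+L)}$. Give $Y=2X-d$ the weight $e^{-\beta(Y+\lambda)^2/2}\binom dX\eta^X$, and compare $Y=-L+u$ with $Y=-L-u$ for $u>0$.

The Gaussian factor favours the first value. Pairing factors in the ratio of binomial coefficients shows that the remaining ratio is at least
$$\Big(\eta\,\frac{d+L+1}{d-L+1}\Big)^u\ge1.$$
Hence $\mathbb EY\ge-L$. This says that the sum in (1) has non-negative derivative at $(d-L)/2d$. Its stationary point is unique, so $0\le1-2p\le L/d$, and (6) follows.

*Step 2: definition of $\beta_c$.* The functions $F_N$ are convex and uniformly Lipschitz. Let $[0,\beta_c]$ be the largest interval starting at $0$ on which $F_N\to f$.

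With $g_N=N^{-1}\mathbb E\min\mathcal H$, we have $-\beta g_N\le F_N\le\log2-\beta g_N$. If $\beta_c$ were infinite, boundedness of $f$ would force $g_N\to0$ and then $f\ge0$. This contradicts $s<0$.

Any subsequential limit of $F_N$ is convex, lies below $f$ by Lemma 6, and touches $f$ at $\beta_c$. It is therefore differentiable there. This proves (i), except that $\beta_c>0$ remains to be shown.

*Step 3: the barrier.* Apply Lemma 4(b) to the law of $x$ and to the conditional law of $y$ given $x$. The chain rule and convexity give $\varphi(\nu)>0$ for all $\nu\ne\mu^{\otimes2}$.

Thus $\Psi_2$ vanishes only at $M^{\otimes2}$ among types with $m_1=m_2=q=0$. By Step 1 and Appendix A, its Hessian at that point is positive definite on the space of all types. Compactness gives $q_0,c>0$ such that, for $\beta\le\beta_c+1$,
$$\Psi_2(\nu)\ge c\,\|\nu-M^{\otimes2}\|^2\qquad\text{whenever }|m_1|,|m_2|,|q|\le q_0. \tag{10}$$
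Switching two edges changes $\log Z_\beta$ by $O(1)$. By Azuma's inequality it is concentrated, and its means in the pairing and simple models differ by $o(N)$. For every $\delta>0$ we therefore have $Z_\beta\ge e^{N(f-\delta)}$ whp when $\beta$ is below, or sufficiently close to, $\beta_c$.

Configurations with $|m|>q_0$ have exponentially small Gibbs mass by Lemma 6. Markov's inequality and (10) now give (ii).

*Step 4: large overlaps must appear.* We use a planting argument of the kind developed in [17, 18]. Suppose that at some $\beta_0\le\beta_c$ the rate in (iii) equals $-4c<0$. We show that $F_N\to f$ in a neighbourhood of $\beta_0$.

Let $Z^>$ be the partition function at $\beta_0$ of pairs with $|q|>q_0$. Its logarithm also changes by $O(1)$ under a switching. Hence $\log Z^>\le N(2f(\beta_0)-3c)$ whp.

Let $\mathbb P^*$ be the pairing law reweighted by $Z_{\beta_0}$. Under $\mathbb P^*$, deviations of $\log Z^>$ of order $N$ from its median are also exponentially unlikely. Indeed:

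- By Lemma 6, the type lies within any fixed distance $\delta$ of $M$, except with exponentially small probability.
- Given the stars, the pairing is uniform among those respecting the labels, so Azuma's inequality applies.
- Pairings for two such types can be coupled, after relabelling vertices, to differ in $O(\delta N)$ edges.

The $\mathbb P^*$-median of $\log Z^>$ is at most $N(2f(\beta_0)-2c)$ for large $N$. Otherwise, along a subsequence, an event $\mathcal E$ of probability $1-o(1)$ would have $\mathbb E[Z_{\beta_0}\mathbf 1_{\mathcal E}]\le e^{-\Omega(N)}\mathbb EZ_{\beta_0}$. This would contradict $F_N(\beta_0)\to f(\beta_0)$. Hence the event
$$\mathcal G=\{Z^>\le e^{N(2f(\beta_0)-c)}\}$$
has $\mathbb P^*$-probability $1-e^{-\Omega(N)}$.

Let $Y$ be $\mathbf 1_{\mathcal G}$ times the part of $Z_\beta$ with $|m|\le q_0$. Moving from $\beta_0$ to $\beta$ changes all weights by a factor $e^{O(N|\beta-\beta_0|)}$. So for $\beta$ near $\beta_0$ we have $\mathbb EY=e^{Nf(\beta)+o(N)}$.

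In $\mathbb EY^2$, bound the pairs with $|q|\le q_0$ by (10), and the others by the definition of $\mathcal G$. This gives $\mathbb EY^2\le e^{2Nf(\beta)+o(N)}$. The Paley–Zygmund and Azuma inequalities imply $F_N(\beta)\to f(\beta)$.

The rate in (iii) is negative at $\beta=0$, and hence for small $\beta$. Thus $\beta_c>0$. By maximality of $\beta_c$, the rate cannot be negative at $\beta_c$. ∎

## 7. Discussion

On regular graphs, positivity of the paramagnetic entropy in [1] is necessary and sufficient for the absence of frustration, and that entropy is then exact. The cycle constraints separating the spin model from the two-state model enter the second moment exponent only through their number $\kappa N$ and one balance identity.

Several questions remain open. We have not computed $\beta_c$ or described the Gibbs measure deep in the glass phase. We have not excluded a transition at intermediate temperatures in the eight unfrustrated ensembles. Nor have we treated the thresholds at non-integer mean connectivity reported in [1].

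## Appendix A. Short cycles

We complete Proposition 7 by the method of Robinson and Wormald, in Janson's form [19, section 9.3]. Suppose the cycle counts $C_k$ converge jointly to independent Poisson variables $\xi_k$ with means $\lambda_k$, and that $Y\ge0$ satisfies:

- after reweighting by $Y$, the joint factorial moments of the $C_k$ converge to those of independent Poisson variables with means $\lambda_k(1+\delta_k)$;
- $\limsup\mathbb EY^2/(\mathbb EY)^2\le\exp\sum_k\lambda_k\delta_k^2<\infty$.

Then $Y/\mathbb EY$ converges, jointly with the $C_k$, to $\prod_k(1+\delta_k)^{\xi_k}e^{-\lambda_k\delta_k}$. Almost surely, this limit vanishes only if $\xi_k>0$ for some $k$ with $\delta_k=-1$. In the pairing model $\lambda_k=(d-1)^k/2k$.

### A.1 The transfer matrix

Let $\mathsf C$ be the conditional expectation operator on $L^2(\pi)$ between two distinct labels of a star with law $M$. Put $\mathsf B=\mathsf C\iota$. Let $\rho$ be the correlation of $x_1,x_2$ under $\mu$. Since $0<\operatorname{Var}X\le dp(1-p)$, we have $-1/(d-1)<\rho\le0$.

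On functions even in $\sigma$, the eigenvalues of $\mathsf B$ are $1$ and $b_1=\rho$. On odd functions they are the roots $b_2,b_3$ of
$$b^2+(1+|\rho|)(1-2p)\,b+|\rho|=0 .$$
None of the $b_i$ is a positive real number. With $R=(d-1)^{-1/2}$ we have $|\rho|<R^2$, and (6) gives $(1+|\rho|)(1-2p)R<R^2+|\rho|$. Hence all $|b_i|<R$.

It follows that, for $r=1,2$, the operator $(d-1)\mathsf B^{\otimes r}$ has no real eigenvalue $\ge1$ on the space $\mathcal V$ of mean-zero functions.

### A.2 The Gaussian integral

We drop tensor powers from the notation. Normalise the label counts as $(\mathbf n/\pi-dN)/\sqrt{dN}\in\mathcal V$. Under $P_0$, $P_M$ and $Q$, this vector has covariance
$$\mathrm{Id},\qquad\Sigma=\mathrm{Id}+(d-1)\mathsf C,\qquad\mathrm{Id}+\iota,$$
respectively.

Two consecutive values of $X$ are allowed. So the differences between label counts of stars generate all integer vectors of sum zero whose total for each centre $\sigma$ is divisible by $d$. In particular $\Sigma>0$. This lattice has index $d^{2^r-1}$, which appears as a factor in the local limit for $P_M/P_0$.

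Under $Q$, changing one endpoint of an edge moves one unit between any two centre totals. So the divisibility condition has limiting probability $d^{-(2^r-1)}$, independently of the Gaussian limit. The two factors cancel.

Minimising the Hessian of $\Psi_r$ over types with given $\nu_e$ leaves the form $d(\Sigma^{-1}-\frac12\mathrm{Id})$ on $\iota$-invariant vectors. To see that it is positive definite, put $\Sigma_u=\mathrm{Id}+u(d-1)\mathsf C>0$ for $u\in[0,1]$. The compression of $2\Sigma_u^{-1}-\mathrm{Id}$ to those vectors has determinant
$$\det\big(\mathrm{Id}+(\Sigma_u^{-1}-\mathrm{Id})(\mathrm{Id}+\iota)\big)=\frac{\det(\mathrm{Id}-u(d-1)\mathsf B)}{\det\Sigma_u}\ne0 .$$
It is positive definite at $u=0$, and hence at $u=1$.

Stirling's formula now supplies Gaussian domination near $M^{\otimes r}$. By the local limit theorem, the sum of (4) over a small neighbourhood of that point is
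$$(1+o(1))\,e^{rNf}\det{}_{\mathcal V}\big(\mathrm{Id}-(d-1)\mathsf B^{\otimes r}\big)^{-1/2}. \tag{11}$$

### A.3 Conditioning

Let $Y$ be the part of $Z$ coming from types within $N^{-1/4}$ of $M$. By Lemma 6 and Gaussian domination, $\mathbb E(Z-Y)=o(e^{Nf})$.

Pairs counted by $Y^2$ have magnetisations $o(1)$. By the uniqueness proved in Proposition 7 and compactness, only a neighbourhood of $M^{\otimes2}$ contributes. With $\delta_k=b_1^k+b_2^k+b_3^k$, equation (11) gives
$$\limsup\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\prod_{i,j}\big(1-(d-1)b_ib_j\big)^{-1/2}=\exp\sum_k\lambda_k\delta_k^2 .$$

To count $k$-cycles given the stars, choose an entering and a leaving half-edge at each of $k$ vertices. Each required pair with labels $\ell,\iota\ell$ is present with probability $(1+o(1))/(dN\pi(\ell))$. The mean therefore tends to $\lambda_k\operatorname{tr}\mathsf B^k=\lambda_k(1+\delta_k)$. The count factorises for disjoint cycles, and overlapping cycles contribute $O(1/N)$. This gives the factorial moments.

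Finally, $\operatorname{tr}\mathsf B^k>0$ for $k\ge3$. An even cycle can consist of non-dimers, and an odd cycle can contain exactly one dimer. Conditioning on $C_1=C_2=0$ completes the proof. ∎

## Appendix B. The five ensembles with $\lambda=1,2$

We prove (7) with $\chi(1-2\tau)=\log2-h(\tau)$, where
$$h(\tau)=\min\{H(\tau),\,10\tau,\,10(1-\tau)\}$$
and the first term is omitted outside $[0,1]$. This $\chi$ is even and convex, dominates $I$, and equals $I$ for $|z|\le0.99$. Note that $\tau=t/2t_0$.

### B.1 Small correlations

We first treat $|z|\le z_1$, with $z_1$ as in table 2.

*Symmetrisation.* Averaging $\nu$ over permutations of the $d$ coordinates preserves $z$ and does not increase $\varphi$. The same is true of averaging with the exchange $x\leftrightarrow y$, which gives a law $\nu'$.

To see this, let $X,Y$ be the two dimer counts, so that $X-Y\in\{0,\pm1\}$. Put $b=\mathbb E(X-Y)$ and $u=\Pr(X\ne Y)\le dt$. By data processing and convexity of $I$,
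$$D(\nu\|\nu')\ge uI(b/u)\ge dt\,I(b/dt)=d\,D(\bar\nu\|\bar\nu').$$
Thus $\varphi(\nu)-\varphi(\nu')\ge\frac12D(\nu\|\nu')$. Both averagings strictly decrease $\varphi$ unless they leave $\nu$ unchanged. We may therefore assume both symmetries.

*Parameters.* Let $\omega=\nu(X=X_0+1)$, and let $e=\omega-(dp-X_0)$ be its deviation from the value under $\mu$. The dimer probability is $p'=p+e/d$. Let $\zeta$ be the correlation coefficient of $x_1,y_1$. Writing $\mathrm{MI}$ for mutual information,
$$\varphi=2\Delta+\mathrm{MI}(x;y)-\tfrac d2\mathrm{MI}(x_1;y_1),\qquad\Delta=D(\omega\|\omega-e)-\tfrac d2D(p'\|p).$$
For the constant $B$ in table 2,
$$\Delta''(\omega)=\frac1{\omega(1-\omega)}-\frac1{2dp'(1-p')}\ge B\quad\text{on }(0,1),$$
so $2\Delta\ge Be^2$. Lemma 4(b), applied to the law of $y$ given $x$, gives $\mathrm{MI}(x;y)\ge\frac d2\mathrm{MI}(x_1;y_1)$. As $Be_1^2>\kappa I(z_1)$ in the table, we may assume $|e|\le e_1$.

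*A quadratic lower bound.* Let $\hat x_j$ be $x_j$ standardised under $\nu$. The test function $\prod_j(1+\zeta\hat x_j\hat y_j)$ gives
$$\mathrm{MI}(x;y)\ge d\,\mathrm{MI}(x_1;y_1)-\log\Big(1+\sum_{k\ge2}w_k\zeta^k\Big),\qquad w_k=\binom dk(\mathbb E\,\hat x_1\cdots\hat x_k)^2 .$$
Put $v=\omega(1-\omega)/(dp'(1-p'))$ and $\gamma^2=(1-2p')^2/(p'(1-p'))$. The second and third moments of $X$ give
$$w_2=\frac{d(1-v)^2}{2(d-1)},\qquad w_3=\frac{d\,[(2-3v)(1-2p')+v(1-2\omega)]^2}{6(d-1)(d-2)p'(1-p')}.$$
Parseval's identity gives
$$1+\sum_{k\ge2}w_k=\frac{(1-\omega)^2}{B_{p'}(X_0)}+\frac{\omega^2}{B_{p'}(X_0+1)} .$$
On $|e|\le e_1$ these rational functions satisfy
$$w_2\le\alpha_2,\qquad w_3+d\gamma^2/12\le\alpha_3,\qquad\sum_{k\ge2}w_k\le\alpha_2+\alpha_4 .$$
The inequality $(1+u)\log(1+u)\ge u+u^2/2-u^3/6$ gives $\mathrm{MI}(x_1;y_1)\ge\zeta^2/2-\gamma^2\zeta^3/6$. Hence
$$\varphi\ge Be^2+A(\zeta)\zeta^2,\qquad A(\zeta)=\tfrac d4-\alpha_2-\alpha_3\max(\zeta,0)-\alpha_4\zeta^2 .$$

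*Return to $z$.* We have $1-z=(1-\zeta)\frac{p'(1-p')}{p(1-p)}$, and the last fraction is within $L|e|$ of $1$. Thus $|z-\zeta|\le(1-\zeta)L|e|$ and
$$-\frac{z_1+Le_1}{1-Le_1}\le\zeta\le\frac{z_1+Le_1}{1+Le_1}.$$
On this interval $A>0$, and Cauchy–Schwarz gives
$$\varphi\ge\frac{z^2}{1/A(\zeta)+(1-\zeta)^2L^2/B}\ge Cz^2 .$$
For the last step, treat the two signs of $\zeta$ separately and bound each term of the denominator at its worse endpoint.

In every row $C>\kappa I(z_1)/z_1^2$, and $I(z)/z^2$ increases with $|z|$. This proves (7) for $0<|z|\le z_1$. At $z=0$, equality would force $e=\zeta=0$. Then $\bar\nu=p^{\otimes2}$, and so $\nu=\mu^{\otimes2}$.

**Table 2.** Constants for small correlations.

| $(\lambda,d)$ | $z_1$ | $e_1$ | $B$ | $\alpha_2$ | $\alpha_3$ | $\alpha_4$ | $L$ | $C$ |
|---|---|---|---|---|---|---|---|---|
| (2,3) | .18 | .06 | 2.6 | .24 | .79 | .09 | 1.3 | .26 |
| (1,4) | .30 | .12 | 3.3 | .396 | .195 | .19 | .28 | .51 |
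| (2,5) | .14 | .07 | 3.3 | .393 | .40 | .26 | .36 | .76 |
| (1,6) | .22 | .12 | 3.6 | .431 | .102 | .42 | .13 | 1.01 |
| (1,8) | .18 | .116 | 3.7 | .447 | .07 | .62 | .07 | 1.51 |

### B.2 Large correlations

Let $U$ and $V$ be the sums of $x$ over the coordinates where $x$ and $y$ agree and differ. The two constraints together read $|\lambda+U|+|V|\le1$. By parity this is equivalent to the separate conditions $|\lambda+U|\le1$ and $|V|\le1$.

Let $n_k$ count the vectors in $\{\pm1\}^k$ with sum in $[-1,1]$. Define
$$T(\theta)=\max_{\substack{a,b\ge0\\a^2+b^2=1}}\ \sum_{k=0}^d\binom dkn_k\Big(\frac\theta{\sqrt2}\Big)^k\sum_{j:\,|\lambda+2j-d+k|\le1}\binom{d-k}ja^jb^{d-k-j}. \tag{12}$$
Then $T(0)=e^{f_2}$.

Write the masses of $\bar\nu$ at $++,--,+-,-+$ as $(1-t)a^2,(1-t)b^2,ta'^2,tb'^2$, with $a^2+b^2=a'^2+b'^2=1$. Give these four symbols the weights $g=(a,b,\theta a',\theta b')$.

Since $a'b'\le\frac12$ and $a'+b'\le\sqrt2$, the allowed pairs $(x,y)$ have total weight at most $T(\theta)$. Gibbs' inequality gives $H(\nu)+d\,\mathbb E_{\bar\nu}\log g\le\log T(\theta)$. Moreover
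$$\mathbb E_{\bar\nu}\log g=t\log\theta-\tfrac12\big[H(\bar\nu)-H(t)\big].$$
Combining these with (2), for any $\theta>0$ and any $\ell\ge\log(T(\theta)/T(0))$ we obtain
$$\varphi-\kappa\chi(z)\ \ge\ s+\tfrac d2H(2t_0\tau)+\kappa h(\tau)+2dt_0\tau\log\theta-\ell . \tag{13}$$
The right side is concave in $\tau$. It is therefore positive on an interval as soon as it is positive at both ends.

Table 3 covers all attainable $\tau$ with $|1-2\tau|\ge z_1$. An entry "$\tau\ (\theta,\ell)$" applies to the interval from the preceding value of $\tau$ to the stated one. The symbol $*$ denotes the largest attainable $\tau$. It corresponds to $t=1$ for $\lambda=1$, and to $t=1-1/d$ for $\lambda=2$.

Each entry asserts two things.

1. We have $\log(T(\theta)/T(0))\le\ell$. With $a=\sin\phi$ and $b=\cos\phi$, this bounds the explicit trigonometric polynomial in (12), which has degree at most $8$. For $\lambda=1$ and $\theta\le0.36$ it suffices to maximise each value of $k$ separately.
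2. The right side of (13) is positive at both ends of the interval. Direct substitution gives a value above $10^{-4}$ in every case.

**Table 3.** Intervals for large correlations.

| $(\lambda,d)$ | start | entries $\tau\ (\theta,\ell)$ |
|---|---|---|
| (2,3) | 0 | .1 (.07, .134); .3 (.25, .467); .41 (.45, .806) |
| | .59 | .7 (1, 1.563); 1 (2, 2.493); $*$ (10, 5.26) |
| (1,4) | 0 | .12 (.09, .229); .25 (.3, .777); .35 (.5, 1.261) |
| | .65 | .76 (1.8, 3.686); .95 (3.5, 5.59); $*$ (30, 13.23) |
| (2,5) | 0 | .04 (.025, .074); .1 (.1, .302); .18 (.2, .617); .26 (.31, .963); .33 (.43, 1.332); .39 (.55, 1.6853); .43 (.65, 1.9665) |
| | .57 | .62 (1.18, 3.256); .72 (1.55, 3.987); $*$ (3, 6.04) |
| (1,6) | 0 | .04 (.03, .107); .12 (.12, .448); .2 (.24, .924); .27 (.36, 1.399); .34 (.49, 1.89); .39 (.62, 2.3595) |
| | .61 | .66 (1.55, 5.048); .74 (2, 6.036); .85 (3, 7.79); .97 (7, 11.99); $*$ (50, 23.05) |
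| (1,8) | 0 | .0025 (.002, .009); .006 (.008, .03625); .009 (.013, .05925); .0115 (.0175, .08017); .0134 (.021, .09658); .0153 (.024, .11074); .0174 (.027, .12498) |
| | .0174 | .02 (.0305, .1417); .024 (.0355, .16577); .03 (.043, .20228); .04 (.054, .2567); .056 (.072, .348); .08 (.1, .493); .115 (.14, .706) |
| | .115 | .165 (.2, 1.033); .22 (.28, 1.471); .275 (.37, 1.953); .325 (.47, 2.473); .365 (.56, 2.922); .395 (.64, 3.306); .41 (.69, 3.538) |
| | .59 | .62 (1.44, 6.4565); .66 (1.64, 7.094); .71 (1.95, 7.995); .78 (2.5, 9.386); .85 (3.6, 11.62); .93 (6, 15.03); .98 (15, 21.69); $*$ (80, 34.58) |

Together with B.1, this proves (7) for all five ensembles. ∎
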